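# Exact Min-Max Stable Regret in General Matching Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit learning in matching markets, in which a platform must find the player-optimal stable matching from noisy rewards and every exploratory match may displace other players. The exact logarithmic regret rates were known only for markets whose arms all share one ranking of the players. We determine them for arbitrary preferences and Gaussian rewards, whether the arms' preferences are known or must also be learned. The attainable rates form an explicit convex region, described by blocking pairs and by the cycles of a weighted directed graph. We give an anytime, polynomial-time algorithm, Cycle-Cert, whose maximum regret across players has the best coefficient of $\log T$ among consistent policies in every market. We also find the exact rate of unstable rounds when any stable matching is acceptable, and show that this rate is NP-hard to compute.

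## 1 Introduction

*Stable matching* is the standard model for markets in which both sides have preferences, such as school admissions and labor platforms [9]. Participants often discover their preferences only by being matched. The competing bandits model [17] captures this: a platform repeatedly matches $N$ players to $K$ arms, and each player's regret is measured against her partner in the player-optimal stable matching.

Exploration in a market has side effects, since a player can try an arm only if its holder steps aside. The platform therefore decides both how much to explore and who pays for it. For general markets, published guarantees are order bounds in terms of a minimum gap $\Delta$, such as $O(K\log T/\Delta^2)$ [12, 20] and $O(N^2\log T/\Delta^2+K\log T/\Delta)$ [13]. They do not say what is achievable in a given market. Xu, Ma, Weng and Xia [19] recently answered this question for *serial dictatorships*, in which all arms rank the players identically. To our knowledge, the general case has remained open.

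The general case requires a different kind of evidence. A serial dictatorship has a unique stable matching, so it suffices to rule out blocking pairs one at a time. A general market can have exponentially many stable matchings, and the platform must also rule out a better one. Such a matching may appear only when many players' preferences change together.

**Our Contributions.** We characterize the exploration rates of all *consistent* policies, that is, those which play the player-optimal stable matching in all but $T^{o(1)}$ rounds in expectation (Theorems 3 and 4). The result covers arbitrary strict preferences, with uncertainty on one side or on both. When the arms' preferences are known, the attainable regret vectors form a polyhedron described by a linear program of polynomial size.

We then give one efficient algorithm, Cycle-Cert, such that on every instance $\theta$ (Theorems 2 and 3),
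$$\lim_{T\to\infty}\frac{\max_i \mathrm{Reg}_{i,T}(\textsf{Cycle-Cert};\theta)}{\log T}=\inf_{\textsf{ALG}\text{ consistent}}\ \liminf_{T\to\infty}\frac{\max_i \mathrm{Reg}_{i,T}(\textsf{ALG};\theta)}{\log T}.$$
The guarantee has a finite-time form with polynomial lower-order terms. The characterization shows that players can pool evidence even though they have no reward parameter in common, and that doing so can divide the regret by $N$. Last, we determine the optimal number of unstable rounds when the platform may settle on any stable matching (Theorem 6).

**Related works.** The closest work is [19], which gives the exact regret region of serial dictatorships under complete matchings. Earlier lower bounds for these markets appear in [18]. Basu [4] treats general markets with uncertainty on both sides, and uses single-entry alternatives to bound the number of unstable rounds from below. Identification of the optimal stable matching is studied in [1].

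We use the classical description of player-optimality by rotations, or stable improvement cycles [8, 11]. For noiseless comparison queries, Bampis et al. [3] relate the cheapest certificate of optimality to feedback arc sets and show that finding it is NP-hard. Statistical evidence is divisible, which leads here to a tractable fractional problem.

Our lower bounds use the change-of-measure method of [10, 14]. Estimating an instance and then checking the estimate on further samples follows [7, 15]. Those upper bounds concern one learner maximizing a scalar reward, whereas a stable matching need not maximize welfare. The division of exploration costs between agents is studied for grouped bandits in [2, 5]. Our planning step uses the technique of Blanchard and Goyal [5] of scheduling exploration by a linear program that limits each agent's estimated regret.

**Outline.** Section 2 gives the model, and Section 3 presents the algorithm and the results. Section 4 sketches the proof of the upper bound, and Section 5 concludes. Complete proofs are in the appendix.

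## 2 Formal setup and preliminaries

There are players $[N]$ and arms $[K]$, with $2\le N\le K$. An *instance* $\theta=(\mu,\nu)$ consists of two matrices in $(0,1)^{N\times K}$. Player $i$ values arm $a$ at $\mu_{ia}$, and arm $a$ values player $i$ at $\nu_{ia}$. Each row of $\mu$ and each column of $\nu$ has distinct entries.

A matching is a map $m:[N]\to[K]\cup\{\emptyset\}$ that uses each arm at most once. It is *complete* if every player gets an arm. Being unmatched has value $0$, and a *pair* always means an element of $[N]\times[K]$. Given $\theta$ and $m$, let $u_i$ and $v_a$ be the values that player $i$ and arm $a$ obtain in $m$, and let
$$g_{ia}:=u_i-\mu_{ia}.$$
Player $i$ *desires* $a$ if $g_{ia}<0$. The pair $(i,a)$ *blocks* $m$ if in addition $\nu_{ia}>v_a$. A matching without blocking pairs is *stable*, and it is then complete. There is a stable matching $m^\star=m^\star(\theta)$ that every player weakly prefers to all other stable matchings, and it can be computed in polynomial time [9].

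In round $t$ the platform chooses a matching $m_t$. For each matched pair it observes $\mu_{ia}$ plus noise. In the *one-sided* model, $\nu$ is fixed and known. In the *two-sided* model, $\nu$ is unknown and the platform also observes $\nu_{ia}$ plus noise. All noises are independent standard Gaussians, although the upper bounds only need them to be independent and $1$-subGaussian. The regret of player $i$ is
$$\mathrm{Reg}_{i,T}(\textsf{ALG};\theta):=\mathbb E\sum_{t=1}^T h\big(\mu_{i,m^\star(i)}-\mu_{i,m_t(i)}\big).$$
The choice $h(z)=z$ gives the usual player-optimal stable regret. The choice $h(z)=\max(z,0)$ gives no credit for rounds spent on a better arm. All results hold for both.

Let $W_T(\theta)$ be the expected number of rounds $t\le T$ with $m_t\neq m^\star(\theta)$. A policy, which may know $T$, is *consistent* if $W_T(\theta)=o(T^\alpha)$ for all $\theta$ and $\alpha>0$. Equivalently, every player's regret and the expected number of unstable rounds are at most $T^{o(1)}$. Indeed, any other stable matching is weakly worse than $m^\star$ for all players and strictly worse for one.

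A *cycle* of a complete matching $m$ is a set of pairs
$$C=\{(i_1,m(i_2)),\ (i_2,m(i_3)),\ \dots,\ (i_s,m(i_1))\}$$
with $s\ge2$ distinct players. It is an *improvement cycle* if, for each $(i,a)\in C$, player $i$ desires $a$ and is the favorite of $a$ among the players who desire it. The following fact is classical [8, 11], and Appendix D includes a proof.

**Lemma 1.** *A complete matching equals $m^\star$ if and only if it has no blocking pair and no improvement cycle.*

## 3 Main results

### 3.1 Algorithm description

Fix $\theta$ and a complete matching $m$. A *plan* is a vector $x\ge0$ with one entry $x_{ia}$ for each player $i$ and each $a\in[K]\cup\{\emptyset\}$ other than $m(i)$. It prescribes assigning $i$ to $a$ for $x_{ia}\log T$ rounds. We write $|x|$ for the sum of its entries and set
$$r_i(x;\theta):=\sum_{a\ne m(i)}x_{ia}h(g_{ia}),\qquad \phi(z):=\tfrac12\max(z,0)^2.$$
Let $\mathcal P(\theta,m)$ be the set of plans satisfying
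$$\sum_{j\ne i}x_{j,m(i)}\le\sum_{a\ne m(i)}x_{ia}\quad\text{for every player } i,\tag{F}$$
$$\kappa_{ia}x_{ia}\ge1\quad\text{for every pair outside } m \text{ with }\kappa_{ia}<\infty,\tag{B}$$
$$\sum_{(i,a)\in C}L_{ia}(x)\ge1\quad\text{for every cycle } C\text{ of }m.\tag{C}$$

In the one-sided model, $\kappa_{ia}:=\phi(g_{ia})$ if $\nu_{ia}>v_a$, and $\kappa_{ia}:=\infty$ otherwise. The lengths are
$$L_{ia}(x):=x_{ia}\phi(g_{ia})+\sum_{j:\ m(j)\ne a,\ \nu_{ja}>\nu_{ia}}x_{ja}\phi(-g_{ja}).$$
In the two-sided model, $\kappa_{ia}:=\phi(g_{ia})+\phi(v_a-\nu_{ia})$ and
$$L_{ia}(x):=\min_{y\in[0,1]}\Big\{x_{ia}\big[\phi(g_{ia})+\phi(y-\nu_{ia})\big]+\sum_{j\ne i:\ m(j)\ne a}x_{ja}\min\big[\phi(-g_{ja}),\phi(\nu_{ja}-y)\big]\Big\}.\tag{1}$$

Constraint (F) says that others can use a player's arm only while she is away. Constraint (B) rules out blocking pairs. The length $L_{ia}(x)$ measures the evidence against $i$ being the favorite of $a$ among those who desire it, with $y$ representing a possible value of $\nu_{ia}$. Thus (C) rules out improvement cycles, and it allows the evidence to be spread along each cycle.

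We write $\mathcal P(\theta):=\mathcal P(\theta,m^\star(\theta))$. This set is closed and convex, and it is nonempty by Lemma 10. When $1/\epsilon$ is an integer, we define $\mathcal P_\epsilon(\theta,m)$ by replacing every $\phi(z)$ with $\phi(z-7\epsilon)$ and restricting $y$ to $\{0,\epsilon,\dots,1\}$.

**Algorithm 1: Cycle-Cert.** Each matching $m$ has a credit $\Gamma(m)$, initially $0$. In phase $k=1,2,\dots$, set $\epsilon=1/\lceil k^{1/3}\rceil$ and $\ell=k^2+k$, and proceed as follows.

1. *Estimate.* Sample every pair $k$ times, using $kK$ rounds of cyclic shifts. Clip the empirical means to $[0,1]$. Choose an instance $\hat\theta$ within $\epsilon$ of them whose estimated entries are multiples of $\epsilon/(K+1)$. In the one-sided model, keep $\hat\nu=\nu$. Let $\hat m=m^\star(\hat\theta)$.
2. *Plan.* Compute a solution $\hat x$ of the following program, and end the phase if it is infeasible:
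$$\min\Big\{\max_i r_i(x;\hat\theta)+4\epsilon|x|\ :\ x\in\mathcal P_\epsilon(\hat\theta,\hat m),\ |x|\le1/\epsilon\Big\}.\tag{2}$$
3. *Test.* Play the schedule for $\ell\hat x$ given by Lemma 11. Sample every pair $k$ more times, then play $\hat m$ for $2\ell/\epsilon^2$ rounds. *Accept* $\hat m$ if every empirical mean from this step is within $3\epsilon$ of its entry in $\hat\theta$.
4. *Exploit.* If $\hat m$ is accepted, add $k^2$ to $\Gamma(\hat m)$. Then play $\hat m$ through round $\lfloor e^{\Gamma(\hat m)}\rfloor$, unless that round has already passed.

In Step 1 each entry has at least $K$ admissible values, so distinct values can be chosen greedily. Although there are exponentially many cycles, (2) is a linear program of polynomial size (Lemma 12). The computation for phase $k$ therefore takes time polynomial in $K$ and $k$.

### 3.2 Instance-dependent stable regret bounds

Unless stated otherwise, results hold in both models. We first show that Cycle-Cert competes with every feasible plan.

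**Theorem 2.** *Cycle-Cert is consistent. There is a universal constant $c$ such that for every instance $\theta$, every $x\in\mathcal P(\theta)$ and every $T\ge2$, with $B:=K+|x|$,*
$$\max_i\mathrm{Reg}_{i,T}(\textsf{Cycle-Cert};\theta)\le\max_i r_i(x;\theta)\cdot\log T+c\big(B^2(\log T)^{8/9}+B^{23}\big).$$

We have not optimized the lower-order terms. Gaps enter them only through $|x|$, so near-ties that are irrelevant to $m^\star$ do not affect the bound.

Conversely, every consistent policy follows a nearly feasible plan. Let $T_{ia}$ be the number of rounds $t\le T$ with $m_t(i)=a$, and let $x^T_{ia}:=\mathbb E[T_{ia}]/\log T$ for $a\ne m^\star(i)$. The regret of player $i$ is then exactly $r_i(x^T;\theta)\log T$.

**Theorem 3.** *For every consistent policy, instance $\theta$ and $\eta>0$, we have $(1+\eta)x^T\in\mathcal P(\theta)$ for all large $T$. In particular,*
$$\liminf_{T\to\infty}\frac{\max_i\mathrm{Reg}_{i,T}(\textsf{ALG};\theta)}{\log T}\ \ge\ \rho(\theta):=\inf_{x\in\mathcal P(\theta)}\max_i r_i(x;\theta).$$

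Together, the two theorems show that Cycle-Cert attains $\rho(\theta)$ on all instances at once. In the one-sided model, $\rho(\theta)$ can be computed in polynomial time by Lemma 12. Every other feasible division of the exploration is attainable as well.

**Theorem 4.** *For every $\theta$ and $x\in\mathcal P(\theta)$, some consistent policy has $x^T\to x$ on $\theta$. Hence every point of*
$$\mathcal R(\theta):=\{(r_i(x;\theta))_{i\in[N]}:x\in\mathcal P(\theta)\}$$
*is the limit of $(\mathrm{Reg}_{i,T}/\log T)_i$ for a consistent policy. Conversely, every finite limit point for a consistent policy lies in the closure of $\mathcal R(\theta)$. In the one-sided model, $\mathcal R(\theta)$ is a polyhedron and is therefore closed.*

Three one-sided examples illustrate the constraints.

*Serial dictatorships.* The top-ranked player in a cycle outranks the holder of the arm she would take. Her pair has length at least $1$ by (B), so (C) is redundant and only constraints on single pairs remain, besides (F).

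*Pooling evidence.* Let $K=N$ and let arm $i$ rank player $i$ first. With indices modulo $N$ and $0<\Delta<1/4$, set $\mu_{ii}=3/4$ and $\mu_{i,i+1}=3/4-\Delta$. Let all other means be below $1/2$. Then $m^\star(i)=i$ and
$$\frac{2}{N\Delta}\le\rho(\theta)\le\frac{2}{N\Delta}+24N.$$
For the lower bound, the cycle $\{(i,i+1)\}_i$ forces $\sum_i x_{i,i+1}\ge2/\Delta^2$, and all gaps are positive. For the upper bound, take $x_{i,i+1}=2/(N\Delta^2)$, $x_{i\emptyset}=0$, and $x_{ia}=32$ for the remaining pairs.

Resolving any one close comparison on its own requires $x_{i,i+1}\ge2/\Delta^2$ and costs that player $2/\Delta$. As $\Delta\to0$, this is $N$ times the optimum. Moreover, by Lemma 1, no change to a single player's means alters $m^\star$. Single-entry alternatives thus give no lower bound here.

*Confirming a desire.* Let $N=K=3$. The players rank the arms as $(1,2,3)$, $(2,1,3)$ and $(1,3,2)$. Arms $1$ and $2$ rank the players as $(2,3,1)$ and $(1,2,3)$. Then $m^\star=(2,1,3)$, and the cycle $\{(1,1),(2,2)\}$ forces $x_{31}\ge2/g_{31}^2$. Player $3$ must keep confirming that she wants arm $1$, because only this prevents the other two from swapping.

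In this market, a mixture of the unstable matchings $(1,2,3)$ and $(3,2,1)$, with small weight on the second, benefits all three players. Hence $\rho(\theta)=-\infty$ for $h(z)=z$. For $h(z)=\max(z,0)$, the value $\rho(\theta)$ is always finite.

The platform can also be removed, using public matchings for communication as in [12].

**Corollary 5.** *In the one-sided model, suppose that players have distinct known indices and in each round propose to an arm or abstain. Each arm accepts its favorite proposer. The resulting matching is public and rewards are private. Then the limit $\rho(\theta)$ and the limits of Theorem 4 are attained by decentralized protocols, even if the players initially do not know the arms' rankings.*

### 3.3 Instance-dependent instability bounds

We now let the platform settle on any stable matching, as in [4]. Let $U_T(\theta)$ be the expected number of unstable rounds. A policy is *stabilizing* if $U_T(\theta)=o(T^\alpha)$ for all $\theta$ and $\alpha>0$.

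Let $\mathcal S$ be the set of pairs that belong to some stable matching. For a stable matching $m$, write $\kappa_e(m)$ for the coefficient of the pair $e$ in (B), with $1/\infty=0$. Define
$$\sigma(m):=\max_{w}\sum_{e\ni w,\ e\notin\mathcal S}\frac1{\kappa_e(m)},\qquad \sigma^\star(\theta):=\min_{m\text{ stable}}\sigma(m),$$
where $w$ ranges over all players and arms.

**Theorem 6.** *Every stabilizing policy has $\liminf_T U_T(\theta)/\log T\ge\sigma^\star(\theta)$. One policy has $U_T(\theta)/\log T\to\sigma^\star(\theta)$ for all $\theta$. Computing $\sigma^\star(\theta)$ is NP-hard, even in the one-sided model.*

The weaker goal removes the cycle constraints, but it introduces the hard problem of choosing which stable matching to certify.

## 4 Proof sketch for Theorem 2

The test of Step 3 is reliable however poor the estimate is. If $\hat m\ne m^\star$, Lemma 1 provides a blocking pair or an improvement cycle. The pairs of a cycle use distinct arms, so the evidence against them comes from independent samples and adds up. Since only one violated constraint is needed, there is no union bound over cycles.

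**Lemma 7.** *Phase $k$ accepts a matching other than $m^\star$ with probability at most $e^{-\ell}$. This holds for any choice of a feasible point of (2) in Step 2.*

When the estimate is accurate, a slight enlargement of any feasible plan is available to the algorithm.

**Lemma 8.** *Let $x\in\mathcal P(\theta)$, $\|\hat\theta-\theta\|_\infty\le2\epsilon$ and $44\epsilon|x|\le1$. Then $m^\star(\hat\theta)=m^\star(\theta)$, and $(1+44\epsilon|x|)x$ is feasible for (2).*

A late phase therefore costs each player at most $k^2(\max_i r_i(x;\theta)+o(1))$ and adds $k^2$ to the credit of $m^\star$. No further phase starts by round $T$ once this credit reaches $\log T$, which gives the leading term. Each phase awards $k$ fewer units of credit than the evidence $\ell$ it collects. This margin keeps the expected number of rounds spent exploiting wrong matchings below $2$.

## 5 Conclusion

We determined the exact logarithmic regret rates for learning the player-optimal stable matching in general markets, and gave an efficient algorithm that attains the min-max rate on every instance. Our optimality statements concern the coefficient of $\log T$, and the best lower-order terms remain open. Other directions are many-to-one markets, and policies that need only have small regret and may remain unstable forever.

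## A Proofs of the stable regret bounds on Cycle-Cert

Throughout, $\hat g,\hat v,\hat\kappa,\hat L$ denote the quantities that define $\mathcal P_\epsilon(\hat\theta,\hat m)$.

**Proof of Lemma 7.** Condition on Step 1, and suppose that $\hat m\ne m^\star$ and (2) is feasible. The sample sizes of Step 3 are now fixed. An entry $w$ of $\theta$ that is sampled $n$ times passes the test with probability at most $\exp(-n\phi(|w-\hat w|-3\epsilon))$, independently across entries.

If $|w-\hat w|>4\epsilon$ for an entry on a pair of $\hat m$, this bound is at most $e^{-\ell}$, since $n\ge2\ell/\epsilon^2$. Assume from now on that there is no such entry. For pairs outside $\hat m$, put
$$D_{ia}:=\phi(|\mu_{ia}-\hat\mu_{ia}|-3\epsilon)+\phi(|\nu_{ia}-\hat\nu_{ia}|-3\epsilon).$$
Each such pair is sampled at least $\lfloor\ell\hat x_{ia}\rfloor+k\ge\ell\hat x_{ia}$ times. It suffices to prove $\sum\hat x_{ia}D_{ia}\ge1$.

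Below, desires refer to the true instance $\theta$ and the matching $\hat m$. Our assumption gives
$$\begin{aligned}\mu_{ia}-\hat\mu_{ia}&\ge\hat g_{ia}-4\epsilon&&\text{if } i\text{ desires }a,\\ \hat\mu_{ja}-\mu_{ja}&\ge-\hat g_{ja}-4\epsilon&&\text{if } j\text{ does not desire }a.\end{aligned}\tag{3}$$
By Lemma 1, there are two cases.

*Case 1: a pair $(i,a)$ blocks $\hat m$ in $\theta$.* In the one-sided model, $\hat\kappa_{ia}=\phi(\hat g_{ia}-7\epsilon)$. In the two-sided model, we also have $\nu_{ia}-\hat\nu_{ia}\ge\hat v_a-\hat\nu_{ia}-4\epsilon$. In both, (3) gives $D_{ia}\ge\hat\kappa_{ia}$, and (B) gives the claim.

*Case 2: $\hat m$ has an improvement cycle $C$ in $\theta$.* We show that for each $(i,a)\in C$,
$$\sum_{j:\ \hat m(j)\ne a}\hat x_{ja}D_{ja}\ge\hat L_{ia}(\hat x).\tag{4}$$
In the one-sided model, $i$ desires $a$ and no player ranked above $i$ by $a$ does, so (4) follows from (3).

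In the two-sided model, take a grid point $y$ within $\epsilon$ of $\nu_{ia}$. Then
$$D_{ia}\ge\phi(\hat g_{ia}-7\epsilon)+\phi(y-\hat\nu_{ia}-7\epsilon).$$
Every other $j$ in the sum either does not desire $a$, or has $\nu_{ja}<\nu_{ia}\le y+\epsilon$. Hence
$$D_{ja}\ge\min[\phi(-\hat g_{ja}-7\epsilon),\phi(\hat\nu_{ja}-y-7\epsilon)],$$
which proves (4). The arms in $C$ are distinct, so summing (4) and applying (C) gives the claim. ∎

**Proof of Lemma 8.** Let $m=m^\star(\theta)$, and compare the constraints of $\mathcal P(\theta,m)$ and $\mathcal P_\epsilon(\hat\theta,m)$. The same pairs appear in (B). For fixed levels $y$, each left-hand side of (B) or (C) is a linear form in which every variable occurs at most once.

Each argument of $\phi$ changes by at most $4\epsilon+7\epsilon$, and $\phi$ is $1$-Lipschitz on $(-\infty,1]$. So each coefficient changes by at most $22\epsilon$. Restricting the levels to a grid can only increase the minima. All the new left-hand sides at $x$ are therefore at least $1-z$, where $z:=22\epsilon|x|\le1/2$.

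If $m$ had a blocking pair or an improvement cycle in $\hat\theta$, the corresponding new left-hand side would be $0$. For a cycle in the two-sided model, this is seen by taking $y$ within $\epsilon$ of $\hat\nu_{ia}$ for each of its pairs. Lemma 1 thus gives $m^\star(\hat\theta)=m$.

Finally, (F) is invariant under scaling, the left-hand sides of (B) and (C) are homogeneous, and $(1+2z)(1-z)\ge1$. Since $(1+2z)|x|\le2|x|\le1/\epsilon$, the plan $(1+2z)x$ is feasible. ∎

Let $\mathcal E_k$ be the event that all empirical means computed in phase $k$ are within $\epsilon$ of their expectations. Each uses at least $k$ samples, and $k^{-1/3}/2\le\epsilon\le k^{-1/3}$. Hence
$$\mathbb P(\mathcal E_k^c)\le8NK\exp(-k^{1/3}/8).\tag{5}$$
On $\mathcal E_k$ we have $\|\hat\theta-\theta\|_\infty\le2\epsilon$, and the test accepts whenever it is run.

We sum over phases in a form that also covers variants of the algorithm. In all variants, Steps 1–3 of different phases use independent samples, (5) holds, and Step 4 is unchanged.

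**Lemma 9.** *Let $\mathcal M$ be a set of matchings and $m^\circ\in\mathcal M$. Let $f$ map matchings to $[-1,1]$ and vanish on $\mathcal M$. Let $B\ge K$, $|b|\le B$ and $k_0:=\lceil(44B)^3\rceil$. Suppose that Steps 1–3 of each phase $k$ satisfy the following.*

*(a) They last at most $\lambda_k:=26Bk^{8/3}$ rounds.*

*(b) They accept a matching outside $\mathcal M$ with probability at most $e^{-k^2-k}$.*

*(c) If $k\ge k_0$, then on $\mathcal E_k$ they accept $m^\circ$, and $f$ sums to at most $bk^2+200B^2k^{5/3}$ over their rounds.*

*Then, with universal implied constants,*
$$\mathbb E\sum_{t\le T}f(m_t)\le b\log T+O\big(B^2(\log T)^{8/9}+B^{23}\big).$$
*Moreover, the expected number of rounds $t\le T$ with $m_t\notin\mathcal M$ is $O(B(\log T)^{11/9}+B^{23})$.*

**Proof.** Let the algorithm run forever. Put $s_k:=\sum_{j\le k}j^2$, and define $n\ge0$ by $s_n\le\log T<s_{n+1}$. Then $n\le(3\log T)^{1/3}$.

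*Exploitation.* Let $Z$ be the total credit ever given to matchings outside $\mathcal M$. Step 4 plays such matchings only in rounds $t\le e^Z$. By (b) and independence,
$$\mathbb E e^Z\le\prod_{k\ge1}(1+e^{-k})<2.$$
It remains to count Steps 1–3.

*Late phases.* Let $k\ge\max(n,k_0^2)+3$, and suppose that $\mathcal E_j$ holds for all $j\ge\sqrt k$. By (c), the credit of $m^\circ$ before phase $k$ is at least
$$s_{k-1}-k^{3/2}\ge s_{k-2}>\log T.$$
Phase $k$ then starts after round $T$. By (5), the expected number of rounds up to $T$ spent in Steps 1–3 of all such phases is at most
$$\sum_{k\ge1}\lambda_k\sum_{j\ge\sqrt k}8B^2e^{-j^{1/3}/8}=O(B^3).$$

The earlier phases spend $O(B\max(n,k_0^2)^{11/3})$ rounds in Steps 1–3, which proves the second claim. If $n<k_0^2$, this count and $|b|\log T$ are both $O(B^{23})$, so the first claim follows as well.

*Main case: $n\ge k_0^2$.* The first $n-1$ phases always end by round $T$, because they last at most
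$$\sum_{k<n}\lambda_k+e^{s_{n-1}}\le n^5+Te^{-n^2}\le T.$$
Here we used $T\ge e^{n^3/3}$ and $n\ge(44B)^6$. The phases $k<k_0$ and $k\in\{n,n+1,n+2\}$ contribute $O(Bn^{8/3})$ by (a). By (c), each phase $k_0\le k<n$ contributes in expectation at most
$$bk^2+200B^2k^{5/3}+(\lambda_k+Bk^2)\,\mathbb P(\mathcal E_k^c).$$
Since $\sum_{k=k_0}^{n-1}k^2=\log T+O(n^2)$ and $B^3\le n$, the total is at most $b\log T+O(B^2n^{8/3})$. ∎

**Proof of Theorem 2.** Fix a player $i$. We apply Lemma 9 with $\mathcal M=\{m^\star\}$, $b=\max_j r_j(x;\theta)$, and $f$ her one-round regret. Steps 1–3 last at most $2kK+3\ell/\epsilon^2\le26Bk^{8/3}$ rounds, which is (a). Lemma 7 is (b).

For (c), let $k\ge k_0$ and assume $\mathcal E_k$. By Lemma 8, $\hat m=m^\star$ and $x':=(1+44\epsilon|x|)x$ is feasible. Hence $m^\star$ is accepted. True and estimated gaps differ by at most $4\epsilon$, and $h$ is $1$-Lipschitz. The optimality of $\hat x$ gives
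$$\begin{aligned}r_i(\hat x;\theta)&\le r_i(\hat x;\hat\theta)+4\epsilon|\hat x|\\&\le\max_j r_j(x';\hat\theta)+4\epsilon|x'|\\&\le\max_j r_j(x';\theta)+8\epsilon|x'|\ \le\ b+60\epsilon B^2.\end{aligned}$$
By Lemma 11, the schedule costs at most $\ell\, r_i(\hat x;\theta)+2K$. The cyclic shifts cost at most $2kK$, and playing $\hat m$ costs nothing. The sum is at most $bk^2+200B^2k^{5/3}$, which is (c).

Lemma 9 now gives the regret bound. It also gives consistency, since $\mathcal P(\theta)\neq\emptyset$ for every $\theta$. ∎

**Proof of Theorem 4.** Modify Step 2 to choose $(1+44\epsilon|x|)x$ whenever $\hat m=m^\star(\theta)$ and this plan is feasible for (2). On any instance, Lemma 7 still applies, and by Lemma 8 every sufficiently late phase accepts the correct matching on $\mathcal E_k$. Lemma 9 with $f=0$ and $b=0$ gives consistency.

On $\theta$, take $B=K+|x|$. For $k\ge k_0$, Lemma 8 shows that the prescribed plan is chosen on $\mathcal E_k$. By Lemma 11, Steps 1–3 then assign $i$ to $a\ne m^\star(i)$ a number of times within $200B^2k^{5/3}$ of $k^2x_{ia}$. Applying Lemma 9 with $f(m)=\pm\mathbf 1[m(i)=a]$ and $b=\pm x_{ia}$ gives $x^T\to x$.

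The converse follows from Theorem 3. In the one-sided model, $\mathcal R(\theta)$ is a linear image of a polyhedron. ∎

**Proof of Corollary 5.** At the start of phase $1$, the players learn the arms' rankings through $K\binom N2$ pairwise contests. The one-sided algorithm uses $\nu$ only through these rankings.

A player broadcasts a bit by proposing to arm $1$ or abstaining, while all others abstain. In each phase, she broadcasts her row of $\hat\mu$ after Step 1 and the outcome of her tests after Step 3. All players then perform the same deterministic computation and propose according to the resulting matchings.

This adds $O(NK\log(Kk))$ rounds to phase $k$. Conditions (a)–(c) of Lemma 9 hold with a larger constant $B$ and the same $b$, so the limits are unchanged. ∎

## B Proof of the instance-dependent lower bound

For a pair $e$, write
$$\mathrm{KL}_e(\theta,\theta'):=\tfrac12(\mu_e-\mu'_e)^2+\tfrac12(\nu_e-\nu'_e)^2.$$
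Since $x^T$ may be unbounded, we need finitely many alternative instances that approximate the constraints multiplicatively.

**Lemma 10.** *For every $\theta$ and $\eta>0$, there is a finite set $\mathcal C$ of nonnegative vectors, indexed by the pairs outside $m^\star$, with the following properties.*

*(i) If $\sum_ec_ex_e\ge1+\eta$ for all $c\in\mathcal C$, then $x$ satisfies (B) and (C).*

*(ii) For each $c\in\mathcal C$, some instance $\theta'$ agrees with $\theta$ on the pairs of $m^\star$, has $m^\star(\theta')\ne m^\star$, and satisfies $\mathrm{KL}_e(\theta,\theta')\le(1+\eta)c_e$ for all other pairs. In the one-sided model, $\nu'=\nu$.*

*Moreover, $\mathcal P(\theta)\neq\emptyset$.*

**Proof.** In the one-sided model, let $\mathcal C$ consist of the coefficient vectors of (B) and (C).

In the two-sided model, write the expression in braces in (1) as $\sum_jc_j(y)x_{ja}$. Its minimum is attained in $J:=[\nu_{ia},\max_j\nu_{ja}]\subset(0,1)$, because projecting $y$ onto $J$ increases no coefficient. The $c_j$ are continuous and nonnegative. So each $y_0\in J$ has a neighborhood on which $c_j(y_0)\le(1+\eta)c_j(y)$ for all $j$. By compactness, there is a finite set $Y_{ia}\subset J$ over which the minimum is at most $(1+\eta)L_{ia}(x)$, for every $x\ge0$.

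Let $\mathcal C$ consist of the coefficient vectors of (B), together with one vector for each cycle and each choice of levels from these finite sets. Then (i) holds.

For (ii), we move entries of $\theta$ just past certain thresholds.

- For a constraint (B), raise $\mu_{ia}$ just above $u_i$ and $\nu_{ia}$ just above $v_a$, leaving alone any entry that is already above. Then $(i,a)$ blocks $m^\star$.
- For a one-sided cycle, treat each of its pairs $(i,a)$ as follows. Raise $\mu_{ia}$ just above $u_i$ if it is below. For each $j$ who desires $a$ and has $\nu_{ja}>\nu_{ia}$, lower $\mu_{ja}$ just below $u_j$.
- For a two-sided cycle, treat each pair $(i,a)$ with level $y$ as follows. Raise $\mu_{ia}$ in the same way, and raise $\nu_{ia}$ just above $y$ if $y>\nu_{ia}$. For each $j\ne i$ with $c_j(y)>0$, lower either $\mu_{ja}$ just below $u_j$ or $\nu_{ja}$ just below $y$, according to which term attains the minimum in (1).

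The arms of a cycle are distinct and the values $u_j$ are unchanged, so these modifications do not interfere with each other. In the last construction, a player $j\ne i$ with $c_j(y)=0$ either does not desire $a$, or has $\nu_{ja}\le y$ and hence $\nu_{ja}<\nu'_{ia}$. In both models the cycle thus becomes an improvement cycle, and Lemma 1 gives $m^\star(\theta')\ne m^\star$.

Only pairs with $c_e>0$ are modified, and their divergence tends to $c_e$ as the overshoots tend to zero. Small generic overshoots keep the entries distinct and in $(0,1)$, which proves (ii).

By (ii), every $c\in\mathcal C$ is nonzero. A plan with a large common value on all pairs therefore satisfies (B) and (C), and large values $x_{i\emptyset}$ ensure (F). ∎

**Proof of Theorem 3.** The plan $x^T$ satisfies (F), since in each round at most one other player holds $m^\star(i)$, and then $i$ does not.

Fix $c\in\mathcal C$ and its instance $\theta'$. Let $A$ be the event that $m^\star(\theta)$ is played in more than $T/2$ rounds. The chain rule for relative entropy, the Bretagnolle–Huber inequality [16, Lemma 15.1 and Theorem 14.2], and Markov's inequality give
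$$\frac12\exp\Big(-\sum_e\mathbb E_\theta[T_e]\,\mathrm{KL}_e(\theta,\theta')\Big)\le\mathbb P_\theta(A^c)+\mathbb P_{\theta'}(A)\le\frac{2(W_T(\theta)+W_T(\theta'))}{T}.$$
By consistency and Lemma 10(ii), $(1+\eta)\sum_ec_ex^T_e\ge1-o(1)$. As $\mathcal C$ is finite, Lemma 10(i) gives $(1+\eta)^3x^T\in\mathcal P(\theta)$ for all large $T$. Since $\eta$ is arbitrary and each $r_i$ is linear, both claims follow. ∎

## C Proof of the instability bounds

We prove the three parts of Theorem 6 in order. By strictness of preferences, $\kappa_e(m)>0$ whenever $m$ is stable and $e$ is outside $m$.

**Lower bound.** We use the argument of [14]. Let $M$ be the number of stable matchings and let $\eta\in(0,1/2)$. Fix a stable $m$ and a pair $e\notin\mathcal S$ with $\kappa_e(m)<\infty$. As in Lemma 10, modify only $e$ so that it blocks $m$. This gives an instance $\theta'$ with $0<D:=\mathrm{KL}_e(\theta,\theta')\le(1+\eta)\kappa_e(m)$.

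Let $A$ be the event that $m$ is played at least $T/(2M)$ times and $T_e\le(1-2\eta)\log T/D$. The log-likelihood ratio of $\theta$ to $\theta'$ is a random walk with drift $D$, evaluated after $T_e$ steps. By the strong law of large numbers, its maximum over the first $(1-2\eta)\log T/D$ steps is at most $(1-\eta)\log T$ with probability $1-o(1)$. Hence
$$\mathbb P_\theta(A)\le T^{1-\eta}\mathbb P_{\theta'}(A)+o(1)\le2MT^{-\eta}U_T(\theta')+o(1)=o(1).$$

With probability $1-o(1)$, at least half of the rounds are stable, so some stable $m$ is played at least $T/(2M)$ times. By a union bound over $(m,e)$, with probability $1-o(1)$ this matching also satisfies
$$T_e\ge\frac{(1-2\eta)\log T}{(1+\eta)\kappa_e(m)}\qquad\text{for all }e\notin\mathcal S.$$
A round that uses a pair outside $\mathcal S$ is unstable, and two pairs with a common endpoint cannot be used together. On this event there are thus at least $\frac{1-2\eta}{1+\eta}\sigma(m)\log T$ unstable rounds. Use $\sigma(m)\ge\sigma^\star(\theta)$, take expectations, and let $\eta\to0$.

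**Upper bound.** We change the candidate, the plan and the schedule in Cycle-Cert. For each stable matching $m$ of $\hat\theta$, compute $\hat\sigma(m)$ from the stable pairs $\hat{\mathcal S}$ of $\hat\theta$ and the coefficients $\hat\kappa_e(m)$ of $\mathcal P_\epsilon(\hat\theta,m)$. We resolve near-ties by a fixed order on matchings, as in [6]: let $\hat m$ be the first stable matching with
$$\hat\sigma(\hat m)\le\min_m\hat\sigma(m)+\sqrt\epsilon.$$

Set $\hat x_e=1/\hat\kappa_e(\hat m)$ for all pairs outside $\hat m$, with $1/0=\infty$, and end the phase if $|\hat x|>1/\epsilon$. The schedule samples each such pair at least $\lfloor\ell\hat x_e\rfloor$ times. By König's theorem (Appendix D), the pairs outside $\hat{\mathcal S}$ fit into at most $\ell\hat\sigma(\hat m)$ rounds. Each pair in $\hat{\mathcal S}$ is sampled by playing a stable matching of $\hat\theta$ that contains it. The whole schedule takes at most $\ell|\hat x|$ rounds.

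Apply Lemma 9 with $\mathcal M$ the set of stable matchings, $f$ the indicator of instability, $b=\sigma^\star(\theta)$, and $m^\circ$ the first minimizer of $\sigma$. Condition (a) holds as before. Condition (b) follows from the proof of Lemma 7, because an unstable $\hat m$ falls under Case 1, which uses only (B).

For large $k$, on $\mathcal E_k$, the instances $\hat\theta$ and $\theta$ induce the same rankings, and $\hat\sigma(m)=\sigma(m)+O(\epsilon)$ for each stable $m$. Then $\hat m=m^\circ$, the size $|\hat x|$ is bounded, and $m^\circ$ is accepted. The phase has at most
$$\ell\hat\sigma(m^\circ)+2kK=\sigma^\star(\theta)k^2+O(k^{5/3})$$
unstable rounds. So (c) holds for a large enough $B$ depending on $\theta$, and $U_T(\theta)\le\sigma^\star(\theta)\log T+o(\log T)$.

**Hardness.** We reduce from Independent Set. Take a simple graph on $\mathbb Z_n$ with $n\ge4$ and a target size $1\le s\le n$. Let $V:=32n-24s\ge32$. Build the following one-sided market with $N=K$. Players not listed in an arm's ranking come last.

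- For $j,t\in\mathbb Z_n$, there are a player $p_{jt}$ and an arm $a_{jt}$. She values $a_{jt}$ at $3/4$, $a_{j,t+1}$ at $1/2$, a special arm $z$ at $1/4$, and all other arms lower.
- Arm $a_{jt}$ ranks $p_{j,t-1}$ first. Next comes a player $q_{\{j,t\}}$ if $\{j,t\}$ is an edge, and then $p_{jt}$.
- Each player $q_{\{j,t\}}$ has her own additional arm, and the two rank each other first. Her gaps $g$ from this arm to $a_{jt}$ and $a_{tj}$ are distinct rationals with $2/g^2\in(V/2,V]$.
- Arm $z$ ranks the players $p_{j0}$ highest, followed by one more player whose favorite arm is $z$.

All values can be chosen with $O(\log n)$ bits.

In a stable matching, each $q_{\{j,t\}}$ gets her own arm. Each $p_{jt}$ gets one of her top two arms, since the second ranks her first. Thus every vertex $j$ is either *high*, with $p_{jt}$ on $a_{jt}$ for all $t$, or *low*, with $p_{jt}$ on $a_{j,t+1}$ for all $t$. The last player gets $z$. All $2^n$ such matchings are stable, because every desired arm is held by its favorite player.

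Only two kinds of pairs outside $\mathcal S$ have finite $\kappa$. The pair $(p_{j0},z)$ has $1/\kappa=8$ if $j$ is high and $1/\kappa=32$ if $j$ is low. The pair $(q_{\{j,t\}},a_{jt})$ has $1/\kappa\in(V/2,V]$ if $j$ is high, and $1/\kappa=0$ otherwise.

In the definition of $\sigma(m)$, the sum at $z$ is therefore at most $V$ exactly when at least $s$ vertices are high. The sum at $q_{\{j,t\}}$ is at most $V$ exactly when $j$ and $t$ are not both high. All other sums are at most $V$. Hence $\sigma^\star(\theta)\le V$ if and only if the graph has an independent set of size $s$. ∎

## D Helper results

### D.1 Improvement cycles

**Proof of Lemma 1.** It suffices to consider a stable matching $m$.

Suppose that $m$ has an improvement cycle, and let $m'$ result from implementing its pairs. No player is worse off in $m'$, so a pair $(j,a)$ blocking $m'$ has $j$ desiring $a$ under $m$. If $a$ is outside the cycle, this pair also blocks $m$. If $a$ is in the cycle, it prefers its new partner to $j$. Both cases are contradictions. So $m'$ is stable and strictly better for some player, and $m\ne m^\star$.

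Conversely, suppose that $I:=\{i:m(i)\ne m^\star(i)\}$ is nonempty. Each $i\in I$ desires $m^\star(i)$ under $m$. By stability this arm is occupied in $m$, necessarily by a member of $I$. Hence $m^\star(I)=m(I)$.

For $a\in m(I)$, let $\pi(a)$ be its favorite among the players who desire it under $m$. These players include its partner in $m^\star$. If $\pi(a)\notin I$, then $(\pi(a),a)$ would block $m^\star$. So $a\mapsto m(\pi(a))$ maps $m(I)$ into itself without fixed points. The pairs $(\pi(a),a)$ along a periodic orbit form an improvement cycle. ∎

### D.2 Scheduling a plan

König's edge-coloring theorem states that a bipartite multigraph of maximum degree at most $d$ is an edge-disjoint union of $d$ matchings. They can be found in polynomial time.

**Lemma 11.** *If $x$ satisfies (F) for a complete matching $m$, there is a schedule of $\lfloor\ell|x|\rfloor$ matchings that uses each pair outside $m$ exactly $\lfloor\ell x_{ia}\rfloor$ times. The number of rounds in which player $i$ is unmatched is within $K$ of $\ell x_{i\emptyset}$.*

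**Proof.** Extend $x$ by $x_{i,m(i)}:=\tau-\sum_{a\ne m(i)}x_{ia}\ge0$, where $\tau$ is the original value of $|x|$. Over the arms $[K]$, row $i$ sums to $\tau-x_{i\emptyset}$. Every column sums to at most $\tau$. This follows from (F) for arms used by $m$, and from the definition of $\tau$ for the others.

Apply König's theorem to the multigraph with $\lfloor\ell x_{ia}\rfloor$ copies of each pair. Player $i$ is unmatched $\lfloor\ell\tau\rfloor-\sum_{a\in[K]}\lfloor\ell x_{ia}\rfloor$ times, which is within $K$ of $\ell x_{i\emptyset}$. ∎

### D.3 A compact formulation

**Lemma 12.** *Program (2) is equivalent to a linear program of size polynomial in $K$ and $1/\epsilon$. In the one-sided model, $\rho(\theta)$ is the value of a linear program with polynomially many variables and constraints.*

**Proof.** For $i\ne j$, introduce a variable $0\le w_{ij}\le L_{i,m(j)}(x)$. The upper bound is one linear constraint in the one-sided model, and one per grid point in the two-sided model. Constraint (C) holds exactly when $w$ can be chosen so that every directed cycle on $[N]$ has length at least $1$.

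This is equivalent to the existence of numbers $d_{ij}$ with
$$d_{ii}=0,\qquad d_{il}\le d_{ij}+w_{jl}\quad(j\ne l),\qquad d_{ij}+w_{ji}\ge1\quad(i\ne j).$$
If all cycles have length at least $1$, shortest-path distances satisfy these constraints. Conversely, the first two families bound $d_{ij}$ by the length of every path from $i$ to $j$, and the third then bounds the length of every cycle from below. One more variable represents the maximum over players in the objective. ∎
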